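# Sharp parameter thresholds for a Riemannian variant of the Fletcher–Reeves conjugate gradient method

Claude

*Autonomous unpublished manuscript*

**Summary**

Yao, Bai, and Zhao proved global convergence of a Riemannian variant of the Fletcher–Reeves method, with parameters $\mu_1,\mu_2,\mu_3$, when $\omega=\mu_1^2/\mu_3^2<1$. We determine how far this condition can be relaxed, assuming $\mu_2>\mu_1$ and an Armijo constant below $1/2$. For Lipschitz gradients, the exact condition is $\omega\le1$. For $C^2$ functions with compact level sets and a compatible vector transport, the threshold moves to $1/\rho$, where $\rho$ is the backtracking factor. More precisely, every $\omega<1/\rho$ is admissible once $\mu_2/\mu_3$ exceeds an explicit bound, while for $\omega\ge1/\rho$ and every $\mu_2$ the method can converge to a nonstationary point of a convex $C^\infty$ function of two variables. The bound on $\mu_2/\mu_3$ is optimal within a factor that tends to two as $\omega\to1/\rho$. Finally, we consider the stochastic inverse eigenvalue problem with partial eigendata. With the recommended Gauss–Newton trial step, the threshold returns to one: for every $\omega>1$, the method stalls from an open set of starting points on each solvable instance that satisfies a mild spectral condition.

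**KEYWORDS**

Armijo line search, counterexample, Fletcher–Reeves conjugate gradient method, inverse eigenvalue problem, Riemannian manifold

## 1 | INTRODUCTION

The stochastic inverse eigenvalue problem with partial eigendata (StIEP-ED) asks for an $n\times n$ stochastic matrix with $p$ prescribed eigenpairs. Yao et al. [1] solved it by a Riemannian form of a variant [2] of the Fletcher–Reeves (FR) method, combined with Armijo backtracking. Their convergence theorem requires $\omega=\mu_1^2/\mu_3^2<1$, which keeps the conjugate parameter $\beta_k$ below a fixed fraction of the FR value. We study the following question.

**Problem.** *For which values of $\omega$ is this method globally convergent?*

Convergence of the FR method goes back to Zoutendijk [3], Powell [4], and Al-Baali [5]. Gilbert and Nocedal [6] extended it to $|\beta_k|\le\beta_k^{\rm FR}$ under the strong Wolfe conditions, and showed that a bound $|\beta_k|\le c\beta_k^{\rm FR}$ with a constant $c>1$ need not suffice. Hu and Storey [7] allowed larger parameters under a condition on their accumulated products. Failure through geometric growth of the directions appears in the work of Dai and Yuan [8, 9], and our examples use that mechanism too. For Riemannian convergence theory, see [10, 11]. More recently, Das Gupta et al. [12] obtained worst-case rates under exact line searches, and Lucambio Pérez and Prudente [13] treated $0\le\beta_k\le\beta_k^{\rm FR}$ in vector optimization.

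These results suggest that $\omega=1$ is the boundary. However, a backtracking search chooses its steps from a geometric grid with ratio $\rho$, and we show that this grid can stop the growth of the directions on $C^2$ functions. For $\mu_2>\mu_1$ and an Armijo constant $\delta_1<1/2$, we obtain the following picture.

| Problem class | First trial step | Convergence | Counterexamples |
|---|---|---|---|
| Lipschitz gradient (Assumption 1) | fixed | $\omega\le1$ | every $\omega>1$ |
| $C^2$ or $C^\infty$ (Assumption 2) | fixed | $\omega<1/\rho$, if $\mu_2/\mu_3$ is large enough | every $\omega\ge1/\rho$ |
| StIEP-ED, small $\delta_2$ | Gauss–Newton | $\omega\le1$ | every $\omega>1$ |

The counterexamples exist for every $\mu_2>\mu_1$. Convergence for $\omega\le1$ follows from the classical argument. To our knowledge, the threshold $1/\rho$, the resulting separation between the first two classes, and the failure on the StIEP-ED are new.

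We follow the notation of Absil et al. [14]. The symbols $R$ and $\mathcal T$ stand for a retraction and an associated vector transport on a finite-dimensional Riemannian manifold $\mathcal M$. On $\mathbb R^2$, we always take $R_x(\eta)=x+\eta$ and the identity transport. The Hadamard product is written $\odot$.

Section 2 recalls the method, and Section 3 proves the convergence results. Section 4 constructs the convex counterexamples. Section 5 treats the StIEP-ED, and Section 6 concludes.

## 2 | PRELIMINARIES

Let $h:\mathcal M\to\mathbb R$ be differentiable, and write $g_k=\operatorname{grad}h(Z_k)$. The parameter ranges in Step 0 below are assumed throughout.

**Algorithm 1** (Algorithm 2 of [1])

**Step 0.** Choose $Z_0\in\mathcal M$, $\mu_2>\mu_1>0$, $\mu_3>0$, $\alpha\ge1$, $\rho\in(0,1)$, $\delta_1\in(0,\frac12)$, and $\delta_2>0$. Set $k=0$.

**Step 1.** Stop if $g_k=0$. Otherwise, set $d_0=-g_0$ or, for $k\ge1$,
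$$d_k=-g_k+\frac{\mu_1\|g_k\|^2}{\mu_2|\langle g_k,\tilde d_{k-1}\rangle|+\mu_3\|g_{k-1}\|^2}\,\tilde d_{k-1},\qquad \tilde d_{k-1}=\mathcal T_{\alpha_{k-1}d_{k-1}}d_{k-1}.$$

**Step 2.** Let $\alpha_k$ be the largest $t\in\{\bar\alpha_k\rho^j: j=0,1,\dots\}$ such that
$$h(R_{Z_k}(td_k))-h(Z_k)\le\delta_1t\langle g_k,d_k\rangle-\delta_2t^2\|d_k\|^2.\tag{1}$$

**Step 3.** Set $Z_{k+1}=R_{Z_k}(\alpha_kd_k)$, increase $k$ by one, and return to Step 1.

The *fixed trial step* is $\bar\alpha_k=\alpha$. It is used unless stated otherwise. We say that the method *converges globally* if every run either stops or satisfies $\liminf_k\|g_k\|=0$.

Put $a=\mu_1/\mu_3=\sqrt\omega$ and $b=\mu_2/\mu_3>a$. Define
$$e_k=\frac{d_k}{\|g_k\|^2},\qquad w_k=\frac{\|d_k\|^2}{\|g_k\|^2},\qquad r_k=-\langle g_k,e_k\rangle,$$
$$u_k=-\langle g_{k+1},\mathcal T_{\alpha_kd_k}e_k\rangle,\qquad y_k=r_k-u_k.$$
Step 1 then reads
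$$e_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|^2}+\gamma_{k+1}\mathcal T_{\alpha_kd_k}e_k,\qquad \gamma_{k+1}=\frac a{1+b|u_k|}.\tag{2}$$
It follows that
$$r_{k+1}=1+\gamma_{k+1}u_k,\qquad |r_{k+1}-1|=\frac{a-\gamma_{k+1}}b,\qquad |u_k|=\frac{a/\gamma_{k+1}-1}b.\tag{3}$$
In particular, $0<1-a/b<r_k<2$, so all directions are descent directions. With $v_k=d_k/\|d_k\|$, we can also write (2) as
$$\sqrt{w_{k+1}}\,v_{k+1}=-\frac{g_{k+1}}{\|g_{k+1}\|}+\gamma_{k+1}\frac{\|g_{k+1}\|}{\|g_k\|}\sqrt{w_k}\,\mathcal T_{\alpha_kd_k}v_k.\tag{4}$$

## 3 | GLOBAL CONVERGENCE

### 3.1 | Lipschitz gradients

Let $\Omega=\{Z:h(Z)\le h(Z_0)\}$ and $\widehat h_Z=h\circ R_Z$. We first use the hypotheses of [1].

**Assumption 1.** The function $h$ is bounded below on $\Omega$. There are $\kappa,\beta_L>0$ such that $\|\operatorname{grad}\widehat h_Z(\xi)-\operatorname{grad}\widehat h_Z(0)\|\le\beta_L\|\xi\|$ for $Z\in\Omega$ and $\|\xi\|\le\kappa$. The transport satisfies $\|\mathcal T_\eta\xi\|\le\|\xi\|$.

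**Lemma 1.** *Suppose that Assumption 1 holds and that an infinite run has $\inf_k\|g_k\|>0$. Then $\sum_k\alpha_k\|g_k\|^2<\infty$ and $\alpha_k\|d_k\|\to0$. Moreover, there is $c>0$ such that $\alpha_kw_k\ge c$ for all large $k$.*

*Proof.* Summing (1) and using $r_k>1-a/b$ gives the first two claims. Hence $\alpha_k\to0$. For large $k$, the step $t=\alpha_k/\rho$ was therefore tried and rejected, and $t\|d_k\|\le\kappa$. The Lipschitz bound then gives $tw_k(\beta_L/2+\delta_2)>(1-\delta_1)r_k$, which proves the last claim. □

**Theorem 1.** *Under Assumption 1, Algorithm 1 converges globally if $\omega\le1$.*

*Proof.* Suppose that $\|g_k\|\ge\epsilon>0$ for all $k$. By (2) and (3),
$$\|e_{k+1}\|^2\le\frac{1+2\gamma_{k+1}u_k}{\|g_{k+1}\|^2}+\omega\|e_k\|^2\le\frac3{\epsilon^2}+\|e_k\|^2.$$
Thus $\|e_k\|^2\le3(k+1)/\epsilon^2$. Lemma 1 gives $\alpha_k\|g_k\|^2\ge c/\|e_k\|^2$ for large $k$. These terms are not summable, a contradiction. □

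### 3.2 | Twice continuously differentiable functions

**Assumption 2.** In addition to Assumption 1, $h$ is $C^2$, $\Omega$ is compact, and $R$ and $\mathcal T$ are smooth. Moreover, locally uniformly in $Z$,
$$\|\mathcal T_\eta\eta-\mathrm DR_Z(\eta)[\eta]\|=O(\|\eta\|^3).\tag{5}$$

Condition (5) holds in Euclidean space, for differentiated retractions, and for the exponential map with parallel translation. We check it for the StIEP-ED in Section 5.

For a unit vector $v\in T_Z\mathcal M$, let $L(Z,v)$ be the second derivative of $\tau\mapsto h(R_Z(\tau v))$ at $0$. This is continuous in $(Z,v)$. Write $L_k=L(Z_k,v_k)$.

**Lemma 2.** *Suppose that Assumption 2 holds and that $Z_k$ lies in a fixed compact set. Let $o(1)$ denote terms that tend to zero uniformly with $\tau=t\|d_k\|$. Then (1) is equivalent to*
$$tw_k\left(\tfrac12L_k+\delta_2+o(1)\right)\le(1-\delta_1)r_k.\tag{6}$$
*For $t=\alpha_k$, we have*
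$$y_k=\alpha_kw_k(L_k+o(1)),\qquad \|g_{k+1}\|=\|g_k\|+O(\tau),\tag{7}$$
*and $(Z_{k+1},\mathcal T_{\alpha_kd_k}v_k)$ is within $O(\tau)$ of $(Z_k,v_k)$ in $T\mathcal M$.*

*Proof.* Let $\varphi(\tau)=h(R_{Z_k}(\tau v_k))$. Its second-order Taylor expansion gives (6). By (5),
$$\langle g_{k+1},\mathcal T_{\tau v_k}v_k\rangle=\varphi'(\tau)+O(\tau^2)=\langle g_k,v_k\rangle+\tau(L_k+o(1)).$$
Multiplication by $\|d_k\|/\|g_k\|^2$ gives the formula for $y_k$. The remaining claims hold because $\operatorname{grad}h$, $R$, and $\mathcal T$ are $C^1$. Compactness gives uniformity. □

For $1<\omega<1/\rho$, define
$$b^+(\omega)=2(\sqrt\omega-1)\,\frac{1+\rho\omega}{1-\rho\omega}.$$
We now prove convergence beyond the FR bound. In a failing run, the product of $w_k$ and a truncated curvature must tend to infinity. We exhibit a sequence of levels that it cannot cross.

**Theorem 2.** *Under Assumption 2, Algorithm 1 with the fixed trial step converges globally if $1<\omega<1/\rho$ and $\mu_2/\mu_3>b^+(\omega)$.*

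*Proof.* Put $\sigma=(a-1)/b$. The hypothesis is equivalent to $\rho\omega(1+2\sigma)<1-2\sigma$. Choose $M$ with
$$\rho\omega(1+2\sigma)<M<1-2\sigma.\tag{8}$$

Suppose that an infinite run has $\inf_k\|g_k\|>0$. Lemma 1 gives $\alpha_k\to0$, $\alpha_k\|d_k\|\to0$, and $w_k\to\infty$. Lemma 2 gives $\|g_{k+1}\|/\|g_k\|\to1$. The first term on the right of (4) has norm one, so
$$w_{k+1}=\gamma_{k+1}^2w_k(1+o(1)),\qquad \|v_{k+1}-\mathcal T_{\alpha_kd_k}v_k\|\to0.$$
By uniform continuity, $L_{k+1}-L_k\to0$. Set
$$L_*=(1-2\sigma)\delta_2/4,\qquad W_k=w_k\max\{L_k,L_*\}.$$
Then
$$W_k\to\infty,\qquad W_{k+1}=\gamma_{k+1}^2W_k(1+o(1)).\tag{9}$$

Call $k\ge1$ a *record* if $W_{k+1}>W_j$ for all $j\le k$. In what follows, $k$ tends to infinity through records. Comparing $W_{k+1}$ with $W_k$ and with $W_{k-1}$ gives
$$\gamma_{k+1}\ge1-o(1),\qquad \gamma_k\gamma_{k+1}\ge1-o(1).$$
Therefore, by (3),
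$$|y_k-1|\le\frac{a-\gamma_k+a/\gamma_{k+1}-1}{b}\le\sigma\left(1+\frac1{\gamma_{k+1}}\right)+o(1)\le2\sigma+o(1).\tag{10}$$

In particular, $y_k>0$ eventually, so (7) gives $L_k\ge-o(1)$. Now (6) gives $\alpha_kw_k\le2/\delta_2+o(1)$. Returning to (7), we obtain
$$y_k=\alpha_kw_kL_k+o(1),\qquad L_k\ge2L_*-o(1).$$
Hence $\alpha_kW_k=y_k+o(1)$. Combining (8)–(10) with $\gamma_{k+1}^2\le\omega$ shows that
$$M<\alpha_kW_k<\alpha_kW_{k+1}<M/\rho$$
for all large records. Since $\alpha_k=\alpha\rho^j$ for some integer $j$, the interval $[W_k,W_{k+1}]$ contains none of the numbers $M_i=M/(\alpha\rho^i)$, $i\in\mathbb Z$.

On the other hand, for large $i$, let $k+1$ be the first index with $W_{k+1}>M_i$. Then $k$ is a record, $W_k\le M_i<W_{k+1}$, and $k\to\infty$ as $i\to\infty$. This is a contradiction. □

*Remark 1.* We have $b^+(\omega)\to0$ as $\omega\downarrow1$. Thus, for every fixed pair $\mu_2>\mu_1$, Theorem 2 covers an interval of values $\mu_3<\mu_1$.

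## 4 | CONVEX COUNTEREXAMPLES

We prescribe the iterates and then interpolate an objective, as in the works of Powell [4] and Cartis et al. [15]. Here the interpolant must be convex, must make the line search reject all longer trial steps, and must be consistent with $d_0=-g_0$.

For $1<\omega<1/\rho$, define
$$b^-(\omega)=\frac{\omega\sqrt\rho-1}{1-\sqrt{\rho\omega}}.$$
This exceeds $\sqrt\omega$ when $\omega$ is close to $1/\rho$, and is then an allowed value of $\mu_2/\mu_3$.

**Theorem 3.** *Fix the parameters of Algorithm 1 and use the fixed trial step. In each case below, there are a convex function $h:\mathbb R^2\to\mathbb R$ with compact level sets and a starting point such that the iterates converge and $\|g_k\|\ge1$ for all $k\ge1$.*

- *(A) If $\omega>1$, then $h$ can be chosen with locally Lipschitz gradient, so that Assumption 1 holds.*
- *(B) If $\omega\ge1/\rho$, then $h$ can be chosen in $C^\infty$.*
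- *(C) If $1<\omega<1/\rho$ and $\mu_2/\mu_3=b^-(\omega)$, then $h$ can be chosen in $C^2$.*

*Proof.* **Step 1: scalar data.** We prescribe a periodic sequence $u_k\in[0,1)$, $k\in\mathbb Z$, and put
$$\gamma_k=\frac a{1+bu_{k-1}},\qquad r_k=1+\gamma_ku_{k-1},\qquad y_k=r_k-u_k,\qquad \Gamma_k=\gamma_1\cdots\gamma_k,$$
with $\Gamma_0=1$. The values $r_0$ and $y_0$ are only auxiliary.

In case (A), take $u_k=0$. Then $\gamma_k=a$ and $r_k=y_k=1$.

In case (B), let $J\ge1$ be the largest integer with $\rho^{-J}\le\omega$. Take $\gamma=\rho^{-J/2}$ and $u_k=(a/\gamma-1)/b$. Then $\gamma_k=\gamma$, $r_k=r$, and $y_k=y$ are constant, and
$$r-1=\frac{a-\gamma}b\le1-\frac\gamma a<1-\sqrt\rho<\gamma-1.$$

In case (C), put $\theta=\sqrt{\rho\omega}\in(\rho,1)$, so that $1+b(1-\theta)=a\theta$. Take
$$(u_k,\gamma_k,r_k,y_k)=\begin{cases}(0,\ 1/\theta,\ 1/\theta,\ 1/\theta),&k\text{ even},\\ (1-\theta,\ a,\ 1,\ \theta),&k\text{ odd}.\end{cases}$$

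In all cases,
$$\min_k\gamma_k>1,\qquad 0<y_k\le r_k,\qquad \inf_{k\ge1}\Gamma_k/r_k>1.\tag{11}$$
Moreover, $y_k/\Gamma_k^2$ equals $y_0\rho^{Jk}$ in case (B) and $y_0\rho^{\lceil k/2\rceil}$ in case (C).

Since $\delta_1<1/2$, we can choose $L>0$ so that
$$\Theta:=\frac{2(1-\delta_1)L}{L+2\delta_2}$$
exceeds $\max_ky_k/r_k$ by an arbitrarily small amount. In cases (B) and (C), we thereby arrange that
$$\rho\Theta<y_k/r_k<\Theta\quad\text{for all }k.\tag{12}$$
In case (A), the value $\Theta=1$ corresponds to $\delta_1+\delta_2/L=1/2$, so we can arrange that
$$\Theta>1,\qquad \delta_1+\delta_2/L>\rho/2.\tag{13}$$

**Step 2: the iterates.** Let $\varepsilon>0$ be small, subject to $\varepsilon^2y_0/L\in\alpha\rho^{\mathbb Z}$. All $O(\varepsilon)$ terms below are uniform in $k$. Start from $q_0=O(\varepsilon)$ and $\xi_0=(1+O(\varepsilon))/\varepsilon$, to be specified in Step 3, and define
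$$q_{k+1}=q_k+\frac{y_k}{\xi_k},\qquad \xi_{k+1}=\gamma_{k+1}\xi_k-\frac{q_{k+1}}{1+q_{k+1}^2}.\tag{14}$$
We have $|\xi_{k+1}/\Gamma_{k+1}-\xi_k/\Gamma_k|\le1/(2\Gamma_{k+1})$, which is summable. Hence $\xi_k/\Gamma_k$ and $q_k$ converge, and
$$\xi_k=\Gamma_k(1+O(\varepsilon))/\varepsilon,\qquad q_k=O(\varepsilon).$$

Put $G_k=(q_k,-1)$ and $e_k=(\xi_k,\ r_k+q_k\xi_k)$. Then
$$-\langle G_k,e_k\rangle=r_k,\qquad -\langle G_{k+1},e_k\rangle=u_k,\qquad e_{k+1}=-\frac{G_{k+1}}{\|G_{k+1}\|^2}+\gamma_{k+1}e_k.\tag{15}$$
To check the last identity, compare the first components of both sides and their inner products with $G_{k+1}$. We also have
$$\varepsilon e_k/\Gamma_k=(1,0)+O(\varepsilon).\tag{16}$$

For $k\ge1$, choose $\alpha_k\in\alpha\rho^{\mathbb Z}$ so that
$$\bar\ell_k:=\frac{\varepsilon^2y_k}{\alpha_k\Gamma_k^2}\in[L,L/\rho).$$
For small $\varepsilon$, all $\alpha_k$ are below $\alpha$. In cases (B) and (C), our choice of $\varepsilon$ gives $\bar\ell_k=L$.

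Set $x_1=0$ and, for $k\ge1$,
$$d_k=\|G_k\|^2e_k,\qquad x_{k+1}=x_k+\alpha_kd_k.$$
The steps have length $O(\varepsilon/\Gamma_k)$, so $x_k$ converges. Its first coordinate $s_k$ increases from $s_1=0$ to $s_\infty=O(\varepsilon)$. The secant slopes are
$$\ell_k:=\frac{q_{k+1}-q_k}{s_{k+1}-s_k}=\frac{y_k}{\alpha_k\xi_k^2(1+q_k^2)}=\bar\ell_k(1+O(\varepsilon)).\tag{17}$$

**Step 3: interpolation.** We construct a convex $F:\mathbb R\to\mathbb R$ with $F(0)=0$ and $F'(s_k)=q_k$ for $k\ge1$.

In case (A), take $q_0=0$ and $\xi_0=1/\varepsilon$. Let $F''=\ell_k$ on $(s_k,s_{k+1})$ and $F''=L$ outside $[0,s_\infty]$.

In case (C), take the same initial values. By (17), the slopes $\ell_k$ converge to some $\ell_\infty$. Let $F''=\ell_\infty$ at all nodes and outside $(0,s_\infty)$. On $[s_k,s_{k+1}]$, add to $\ell_\infty$ a tent function of height $2(\ell_k-\ell_\infty)$. Then $F''$ is continuous, has mean $\ell_k$ on this interval, and equals $L(1+O(\varepsilon))$ everywhere.

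In case (B), we place the data on an analytic curve by the classical Koenigs limit argument. With $z=1/\xi$, the recurrence (14) is the holomorphic map
$$q^+=q+yz,\qquad z^+=\frac z{\gamma-zq^+/(1+(q^+)^2)}.$$
For initial values in a small complex bidisc about the origin, $z_k$ decays geometrically, $q_k$ stays small, and $\gamma z_{k+1}=z_k(1+O(z_k))$. Thus $(q_k,\gamma^kz_k)$ converges uniformly to a holomorphic map $K(q_0,z_0)$, which is real for real arguments. It satisfies
$$K(q^+,z^+)=\begin{pmatrix}1&0\\0&1/\gamma\end{pmatrix}K(q,z),\qquad \mathrm DK(0)=\begin{pmatrix}1&y\gamma/(\gamma-1)\\0&1\end{pmatrix}.$$
Write $K^{-1}(0,\lambda)=(P(\lambda),N(\lambda))$. Then $P(0)=0$, $P'(0)=-y\gamma/(\gamma-1)$, and $N(\lambda)=\lambda+O(\lambda^2)$.

Take $q_0=P(\varepsilon)$ and $\xi_0=1/N(\varepsilon)$. With $\lambda_k=\varepsilon\gamma^{-k}$, we obtain $q_k=P(\lambda_k)$, $\xi_k=1/N(\lambda_k)$, and $\alpha_k=y\lambda_k^2/L$. Hence $s_k=s_\infty+S(\lambda_k)$, where
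$$S(\lambda)=-\sum_{j\ge0}E(\gamma^{-j}\lambda),\qquad E(\lambda)=\frac{y\lambda^2(1+P(\lambda)^2)}{L\,N(\lambda)}.$$
The function $S$ is analytic near zero, and $S'(0)=P'(0)/L\ne0$. Thus $P\circ S^{-1}$ is analytic near zero, is independent of $\varepsilon$, and has derivative $L$ at zero. Put $F'(s)=P(S^{-1}(s-s_\infty))$ near $[0,s_\infty]$. There $F''=L(1+O(\varepsilon))$, and we extend $F''$ smoothly to $\mathbb R$ with the same estimate.

**Step 4: the line searches for $k\ge1$.** Let $f(s,t)=F(s)-t$, so that $\nabla f(x_k)=G_k$. Apply (1) to $f$ with step $\tau\alpha_k$, subtract the right side from the left, and divide by $\alpha_k\|G_k\|^2$. By (16) and (17), the result is
$$\chi_k(\tau)=-(1-\delta_1)r_k\tau+\frac{y_k}{\ell_k}\left[\int_0^\tau(\tau-z)F''\big(s_k+z(s_{k+1}-s_k)\big)\,dz+\delta_2\tau^2(1+O(\varepsilon))\right].$$

In cases (B) and (C), for $0\le\tau\le1/\rho$,
$$\chi_k(\tau)=(1-\delta_1)\tau\,(y_k\tau/\Theta-r_k)+O(\varepsilon).$$
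In case (A), we use $F''=\ell_k$ for $0<z<1$ and $F''\ge0$ elsewhere to obtain
$$\chi_k(1)\le(1-\delta_1)\left(\frac1\Theta-1\right)+O(\varepsilon),\qquad \chi_k(1/\rho)\ge\frac{\delta_1+\delta_2/L}\rho-\frac12-O(\varepsilon).$$

By (12) or (13), small $\varepsilon$ gives $\chi_k(1)<0<\chi_k(1/\rho)$ for all $k\ge1$. The function $\chi_k$ is convex, so it is positive on $[1/\rho,\infty)$. Backtracking therefore selects exactly $\alpha_k$.

**Step 5: the first iteration.** Put $g_0=-e_0/\|e_0\|^2$ and $d_0=-g_0$, so that $e_0=d_0/\|g_0\|^2$. Define the convex function $\psi(x)=f(x)-\langle g_0,x\rangle$. By (11) and (16), we can fix $\varepsilon$ so small that also
$$\langle\nabla\psi(x_k),e_k\rangle=\Gamma_k(1+O(\varepsilon))-r_k>0\qquad(k\ge1).$$
Since $\psi(x_1)=0$, convexity and induction show that $\psi\ge0$ on all rays $\{x_k+td_k:t\ge0\}$ with $k\ge1$. These rays lie in the half-plane $s\ge0$.

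Let $\alpha_0$ be the largest $\alpha\rho^j$, $j\ge0$, with $\delta_1+\delta_2\alpha_0<1$, and put $x_0=-\alpha_0d_0$. Multiply $F''$ by a smooth cutoff with values in $[0,1]$ that equals one on $[0,\infty)$ and vanishes to the left of a point close to zero. Keep $F$ unchanged on $[0,\infty)$. This makes $\nabla f$ as close to $G_1$ as we wish on the segment $[x_0,x_1]$. Since $\langle G_1-g_0,e_0\rangle=1-u_0>0$, we obtain $\psi(x_0)<0$.

Choose
$$0<\zeta<\min\{-\psi(x_0),\ (1-\delta_1-\delta_2\alpha_0)\alpha_0\|g_0\|^2\}.$$
Let $H$ be smooth, convex, and nondecreasing, constant on $(-\infty,-\zeta]$, and such that $H(z)=z$ for $z\ge0$. Then $H\ge-\zeta$. Define
$$h_0(x)=\langle g_0,x\rangle+H(\psi(x)).$$
This function is convex and has the regularity of $F$. Its values and gradients agree with those of $f$ on all the rays above, and $\nabla h_0(x_0)=g_0$.

The step $\alpha_0$ is accepted, because $h_0(x_1)-h_0(x_0)\le-\alpha_0\|g_0\|^2+\zeta$. Any longer trial step $t$ has $\delta_1+\delta_2t\ge1$. It is rejected, because convexity and $u_0<1$ give
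$$h_0(x_0+td_0)-h_0(x_0)>-t\|g_0\|^2.$$
Comparing (15) with (2), we conclude by induction that Algorithm 1 generates the points $x_k$.

Finally, add to $h_0$ a smooth nonnegative convex function that vanishes on a disc containing all iterates and grows quadratically. The sum $h$ has compact level sets. The values and gradients at the iterates are unchanged, and rejected steps remain rejected. Since $\|G_k\|\ge1$, the theorem follows. □

*Remark 2.* With $\theta=\sqrt{\rho\omega}$,
$$\frac{b^+(\omega)}{b^-(\omega)}=\frac{2(a-1)(1+\theta^2)}{(1+\theta)(a\theta-1)}\longrightarrow2\qquad\text{as }\omega\uparrow1/\rho.$$
By case (C), the bound $b^+$ in Theorem 2 cannot be replaced by any number below $b^-$ when $\omega$ is near $1/\rho$. It is therefore asymptotically optimal within a factor of two.

## 5 | STOCHASTIC IEPS WITH PARTIAL EIGENDATA

### 5.1 | The two trial steps

In [1], the eigendata are reduced to the equation $CQ_1=Y$, where $Q_1\in\mathbb R^{n\times p}$ has orthonormal columns. Writing $C=Z\odot Z$ leads to the minimization of
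$$h(Z)=\tfrac12\|\Phi(Z)\|_F^2,\qquad \Phi(Z)=(Z\odot Z)Q_1-Y,$$
over $\mathcal{OB}=\{Z\in\mathbb R^{n\times n}:\operatorname{diag}(ZZ^T)=I_n\}$ with the Frobenius metric. The retraction normalizes the rows, and the transport is the orthogonal projection onto the new tangent space.

For a single row $z$, we have
$$\mathrm DR_z(\eta)[\eta]=(1+\|\eta\|^2)^{-1/2}\mathcal T_\eta\eta.$$
Hence (5) holds. As $\mathcal{OB}$ is compact, Assumption 2 is satisfied, and Theorems 1 and 2 apply to every instance.

For practical use, [1, Remark 4] recommends the *Gauss–Newton trial step*
$$\bar\alpha_k=\frac{|\langle g_k,d_k\rangle|}{\|\mathrm D\Phi(Z_k)[d_k]\|_F^2}=\frac{r_k}{w_kN_k},\qquad N_k:=\|\mathrm D\Phi(Z_k)[v_k]\|_F^2.\tag{18}$$
Since $N_k$ is bounded, $\bar\alpha_kw_k$ is bounded away from zero. The last claim of Lemma 1 thus holds whether or not the trial step is accepted. Consequently, Theorem 1 remains valid with (18). We now show that it is sharp for this choice.

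### 5.2 | Quadratics in the plane

The next lemma uses an angle recurrence of the kind studied by Powell [16], and an area argument familiar from the theory of dissipative twist maps [17].

**Lemma 3.** *Let $A$ be a symmetric positive definite $2\times2$ matrix with distinct eigenvalues, and let $a>1$. Apply the directions (2) with exact line searches to $\frac12\langle x,Ax\rangle$. There is a starting point for which the iteration never stops and $w_k\to\infty$.*

*Proof.* Exact line searches give $u_k=0$, $r_k=1$, and $\gamma_{k+1}=a$. Put
$$v(\vartheta)=(\cos\vartheta,\sin\vartheta),\qquad v^\perp(\vartheta)=(-\sin\vartheta,\cos\vartheta),\qquad m(\vartheta)=\frac{\langle Av,v^\perp\rangle}{\langle Av,v\rangle}.$$
The function $m$ is the derivative of the nonconstant $\pi$-periodic function $\frac12\log\langle Av,v\rangle$. It therefore takes negative values.

Write $v_k=v(\vartheta_k)$ and $g_k=c_k(-v_k+t_kv_k^\perp)$ with $c_k>0$. Then $t_0=0$, $\|d_k\|=c_k(1+t_k^2)$, and $w_k=1+t_k^2$. With $P=t_k+m(\vartheta_k)$, one iteration gives
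$$g_{k+1}=c_kP\,v_k^\perp,\qquad d_{k+1}=c_kP\,(aPv_k-v_k^\perp).$$
Hence, if $P\ne0$,
$$t_{k+1}=a\,(t_k+m(\vartheta_k)),\qquad \vartheta_{k+1}=\vartheta_k+\arctan t_{k+1}-\frac\pi2\pmod\pi.$$
These formulas define a diffeomorphism $\mathcal F$ of the whole cylinder $(\mathbb R/\pi\mathbb Z)\times\mathbb R$, and $\mathcal F$ multiplies areas by $a$.

Let $B=a\max|m|/(a-1)$. Then $|t_{k+1}|-B\ge a(|t_k|-B)$, so any orbit that leaves the band $|t|\le B$ satisfies $|t_k|\to\infty$.

Suppose that no forward orbit starting on the circle $\mathcal S=\{t=0\}$ leaves this band. The set
$$V=\{(\vartheta,t):0<t<-m(\vartheta)\}$$
is nonempty, open, and bounded. Its boundary lies in $\mathcal S\cup\mathcal F^{-1}(\mathcal S)$. For $k\ge1$, the boundary of $\mathcal F^k(V)$ therefore lies in the band. The maximum of $|t|$ on the closure of $\mathcal F^k(V)$ is attained on its boundary, so all of $\mathcal F^k(V)$ lies in the band. This is impossible, because its area is $a^k$ times that of $V$.

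Thus some orbit starting on $\mathcal S$ has $|t_k|\to\infty$. Start instead from its last point $(\vartheta_0,0)$ on $\mathcal S$, and take $x_0=-A^{-1}v(\vartheta_0)$. Then $t_k\ne0$ for all $k\ge1$, so no gradient vanishes. □

### 5.3 | Stalling from an open set

**Theorem 4.** *Let $\bar Z\in\mathcal{OB}$ satisfy $\Phi(\bar Z)=0$. Suppose that $A=\mathrm D\Phi(\bar Z)^*\mathrm D\Phi(\bar Z)$ has two eigenvalues $\nu_2>\nu_1>2\delta_2/(1-2\delta_1)$. If $\omega>1$, then every neighborhood of $\bar Z$ contains a nonempty open set of starting points from which Algorithm 1 with the trial step (18) converges to a nonstationary point.*

*Proof.* Fix $\nu_0$ with $2\delta_2/(1-2\delta_1)<\nu_0<\nu_1$, and fix $\gamma\in(1,a)$.

We first find a trapping region. Consider an iteration with
$$g_k\ne0,\qquad \|Z_k-\bar Z\|_F\le\varrho,\qquad N_k\ge\nu_0,\qquad w_k\ge\bar w\ge1.\tag{19}$$
By (18), the trial step has length at most $2\|g_k\|/(\nu_0\sqrt{w_k})$. This tends to zero uniformly as $\varrho\to0$. So does $L_k-N_k=O(\|\Phi(Z_k)\|_F)$. For the trial step, (6) becomes
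$$\tfrac12+\delta_2/N_k+o(1)\le1-\delta_1,\tag{20}$$
which holds strictly for small $\varrho$. The step is accepted. Then (7) gives $u_k=o(1)$, and hence $\gamma_{k+1}=a-o(1)$. It also gives $\|g_{k+1}\|/\|g_k\|=1+O(w_k^{-1/2})$.

By (4) and Lemma 2, we can therefore fix a small $\varrho$, a large $\bar w$, and a constant $C$ such that (19) implies $w_{k+1}\ge\gamma^2w_k$ and
$$\left|\frac{\|g_{k+1}\|}{\|g_k\|}-1\right|+\|Z_{k+1}-Z_k\|_F+|N_{k+1}-N_k|\le\frac C{\sqrt{w_k}}.\tag{21}$$
For the last term, we used $\|v_{k+1}-v_k\|_F=O(w_k^{-1/2})$, which also follows from (4). Enlarge $\bar w$ until
$$\frac{C\gamma}{(\gamma-1)\sqrt{\bar w}}<\tfrac12\min\{1,\ \varrho,\ \nu_1-\nu_0\}.$$

Suppose that some iteration $K$ satisfies
$$g_K\ne0,\qquad \|Z_K-\bar Z\|_F<\varrho/2,\qquad N_K>(\nu_0+\nu_1)/2,\qquad w_K>\bar w.\tag{22}$$
Summing the geometric bounds (21) shows by induction that (19) holds for all $k\ge K$. It also shows that $Z_k$ converges and that $\|g_k\|\ge\|g_K\|/2$. The limit is thus nonstationary.

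It remains to reach (22). Apply Lemma 3 in the plane spanned by eigenvectors of $A$ for $\nu_1$ and $\nu_2$. Denote the resulting iterates and directions by $x_k$ and $\hat d_k$. Choose $K$ with $\|\hat d_K\|^2/\|Ax_K\|^2>\bar w$, and start Algorithm 1 at $Z_0=R_{\bar Z}(\varepsilon x_0)$. We claim that, for $k\le K$ and as $\varepsilon\to0$,
$$(Z_k-\bar Z)/\varepsilon\to x_k,\qquad g_k/\varepsilon\to Ax_k,\qquad d_k/\varepsilon\to\hat d_k.\tag{23}$$

The second limit follows from the first, because $A$ is the Hessian of $h$ at the stationary point $\bar Z$. Thus (23) holds for $k=0$. Suppose that it holds for $k$. Then $N_k$ tends to a Rayleigh quotient that is at least $\nu_1$, and (18) tends to the exact step of the quadratic model. This step is accepted strictly, as in (20). Now
$$R_Z(\eta)=Z+\eta+O(\|\eta\|^2),\qquad \mathcal T_\eta\xi=\xi+O(\|\eta\|\|\xi\|).$$
Together with $Ax_k\ne0$, these expansions give (23) for $k+1$.

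Hence (22) holds for every sufficiently small $\varepsilon$. The inequalities in (22) and in the first $K$ acceptance tests are strict. By continuity, they persist for all starting points near $Z_0$. □

*Remark 3.* The operator $A$ acts separately on the rows of a tangent matrix. Let $c_i^T$ be the rows of the solution $\bar Z\odot\bar Z$. The nonzero eigenvalues of $A$ are those of the matrices
$$4Q_1^T\left(\operatorname{Diag}(c_i)-c_ic_i^T\right)Q_1,\qquad i=1,\dots,n.$$
For the values $\delta_1=10^{-3}$ and $\delta_2=10^{-8}$ used in [1], it suffices that two distinct ones exceed $2.01\times10^{-8}$.

**Example 1.** Prescribe the single eigenpair $\lambda=1/4$, $\mathbf x=(2,-1)^T$. The unique stochastic solution is
$$\bar C=\begin{pmatrix}1/2&1/2\\1/4&3/4\end{pmatrix},$$
and the eigenvalues of $A$ are $9/5$ and $27/20$. Take the parameters of the experiments in [1], namely
$$\alpha=1.4,\quad \rho=0.5,\quad \delta_1=10^{-3},\quad \delta_2=10^{-8},\quad \mu_1=1,\quad \mu_2=1.2,$$
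but lower $\mu_3$ from $1.2$ to $0.9$. Then $\omega=100/81$ and
$$\mu_2/\mu_3=4/3>262/279=b^+(\omega).$$
With the fixed trial step, Theorem 2 gives global convergence on every StIEP-ED instance. With the trial step (18), Theorem 4 shows that the method stalls on this $2\times2$ instance from an open set of starting points.

## 6 | CONCLUDING REMARKS

For $\mu_2>\mu_1$ and $\delta_1<1/2$, the condition $\omega<1$ of [1] can be relaxed to $\omega\le1$, and no further, under the original smoothness assumptions. Under Assumption 2, backtracking from a fixed trial step admits every $\omega<1/\rho$ when $\mu_2/\mu_3$ is large enough. Neither convexity nor infinite differentiability raises this threshold. The Gauss–Newton trial step does not keep the steps on a fixed grid, and it loses the additional range already on the StIEP-ED.

Two questions remain open. We have not determined the exact $C^2$ threshold for a given finite value of $\mu_2/\mu_3$. We also do not know whether the fixed-step counterexamples at $\omega=1/\rho$ can be realized by StIEP-ED instances.

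## REFERENCES

1. Yao T-T, Bai Z-J, Zhao Z. A Riemannian variant of the Fletcher–Reeves conjugate gradient method for stochastic inverse eigenvalue problems with partial eigendata. Numer Linear Algebra Appl. 2018;e2221.
2. Wei Z, Lu S. Nonlinear optimization algorithms. Beijing: Science Press; 2016.
3. Zoutendijk G. Nonlinear programming, computational methods. In: Abadie J, editor. Integer and nonlinear programming. Amsterdam: North-Holland; 1970. p. 37–86.
4. Powell MJD. Nonconvex minimization calculations and the conjugate gradient method. In: Lecture Notes in Mathematics, Vol. 1066. Berlin: Springer; 1984. p. 122–141.
5. Al-Baali M. Descent property and global convergence of the Fletcher–Reeves method with inexact line search. IMA J Numer Anal. 1985;5:121–124.
6. Gilbert JC, Nocedal J. Global convergence properties of conjugate gradient methods for optimization. SIAM J Optim. 1992;2:21–42.
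7. Hu YF, Storey C. Global convergence result for conjugate gradient methods. J Optim Theory Appl. 1991;71:399–405.
8. Dai Y-H, Yuan Y. Convergence properties of the conjugate descent method. Adv Math (China). 1996;25:552–562.
9. Dai Y-H, Yuan Y. Nonlinear conjugate gradient methods. Shanghai: Shanghai Scientific & Technical Publishers; 2000.
10. Sato H, Iwai T. A new, globally convergent Riemannian conjugate gradient method. Optimization. 2015;64:1011–1031.
11. Sato H. Riemannian conjugate gradient methods: General framework and specific algorithms with convergence analyses. arXiv:2112.02572.
12. Das Gupta S, Freund RM, Sun XA, Taylor A. Nonlinear conjugate gradient methods: Worst-case convergence rates via computer-assisted analyses. arXiv:2301.01530.
13. Lucambio Pérez LR, Prudente LF. On the Fletcher–Reeves and Dai–Yuan conjugate gradient methods for vector optimization. arXiv:2611.37617.
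14. Absil P-A, Mahony R, Sepulchre R. Optimization algorithms on matrix manifolds. Princeton: Princeton University Press; 2008.
15. Cartis C, Gould NIM, Toint PL. Worst-case evaluation complexity and optimality of second-order methods for nonconvex smooth optimization. arXiv:1709.07180.
16. Powell MJD. Restart procedures for the conjugate gradient method. Math Program. 1977;12:241–254.
17. Le Calvez P. Propriétés des attracteurs de Birkhoff. Ergodic Theory Dynam Systems. 1988;8:241–310.
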